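# Memory–Regret Trade-offs for Online Nonparametric Regression via Randomized Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online nonparametric regression competes with a class of smooth functions without distributional assumptions. Its minimax regret is known, but the memory needed to attain that regret is not. We determine, up to logarithmic factors, the minimax regret of learners with $S$ bits of memory over Hölder balls of every smoothness and dimension. The answer depends on whether the adversary sees none of the predictions, the past predictions, or also the current one. For Lipschitz functions on an interval and $n$ rounds, the optimal regret requires about $n^{1/3}$, $n^{1/2}$ and $n^{2/3}$ bits respectively. Truncating a fixed expansion is optimal among deterministic learners, and a single randomized learner attains all three trade-offs. The lower bounds place no restriction on the form or running time of the learner.

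## 1 Introduction

In online nonparametric regression, a learner predicts $n$ responses one at a time and is compared in square loss with the best smooth function in hindsight (Vovk 2006; Hazan and Megiddo 2007). For smoothness $\beta$ in dimension $d$, Rakhlin and Sridharan (2014) showed that the minimax regret is, up to logarithmic factors,
$$
r_n=n^{\max\{1/(2s+1),\;1-s\}},\qquad s=\beta/d .
$$
Gaillard and Gerchinovitz (2015) attained this rate by chaining, and Liautaud, Gaillard and Wintenberger (2025) attained it adaptively with wavelets. These learners maintain more and more coefficients as $n$ grows, so storage limits their use on long streams.

The storage problem is well understood when the model is correctly specified and the noise is independent. Zhu and Lafferty (2018) derived the trade-off between risk and the number of bits in an estimate. Zhang and Simon (2022) gave a rate-optimal online estimator with nearly minimal memory. For adversarial data, most work concerns kernel methods with a small dictionary of examples (Calandriello, Lazaric and Valko 2017; Jézéquel, Gaillard and Rudi 2019; Li and Liao 2023). Even with inputs known in advance, the guarantee of Jézéquel et al. (2019) for polynomial eigenvalue decay needs a dictionary whose size is the square of the optimal regret. These results do not say how many bits an arbitrary learner needs.

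Bounds in bits are available for prediction with finitely many experts (Srinivas et al. 2022; Peng and Zhang 2023; Peng and Rubinstein 2023). There, either the regret or the memory is polynomial in the number of experts. A net of a smoothness class is exponentially large, so these bounds do not give the rate $r_n$. As far as we know, the memory–regret trade-off for adversarial nonparametric regression has remained open even for Lipschitz functions on $[0,1]$.

We determine this trade-off for all Hölder balls. Up to logarithmic factors, the minimax regret with $S$ bits is
$$
r_n+nS^{-\kappa}, \tag{1}
$$
where $\kappa$ equals
$$
\kappa_O=\frac{s}{\max\{1/2,\,1-s\}},\qquad
\kappa_A=\frac{s}{\max\{3/4,\,1-s\}},\qquad
\kappa_R=s
$$
for an adversary that sees no predictions, past predictions, or also the current prediction, respectively. When $\beta\ge d/2$, the optimal regret therefore costs $r_n$, $r_n^{3/2}$ and $r_n^2$ bits.

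Section 2 describes the model and a deterministic learner based on truncation. Section 3 gives two randomized ways to recover the truncated terms. Section 4 states matching lower bounds and compares the three adversaries. The appendices contain the proofs.

## 2 Online Regression via Truncation

### 2.1 The model and its memory cost

Fix $d\ge1$ and $\beta>0$, and let $m=\lceil\beta\rceil-1$. Let $\mathcal F$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $m$ are bounded by one, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant one. The constants $C$ and $c$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $d$ and $\beta$. We assume $n\ge2$ and write $\ell=\lceil\log_2n\rceil$.

In round $t$ the learner receives $x_t\in[0,1]^d$, predicts $\hat y_t\in[-1,1]$, and receives $y_t\in[-1,1]$. Its regret is
$$
R_n=\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^n(f(x_t)-y_t)^2 .
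$$
A learner *has $S$ bits* if it carries only a string of $S$ bits from one round to the next. It knows $d,\beta,n,t$ and may use fresh randomness. Our upper bounds charge for every stored random seed. Our lower bounds hold even if the learner has a free private random tape.

The adversary knows the learner's program, but not its state or random bits. We consider three types.

- An *oblivious* adversary (O) fixes all $(x_t,y_t)$ in advance.
- An *adaptive* adversary (A) chooses $(x_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$.
- A *reactive* adversary (R) may also let $y_t$ depend on $\hat y_t$.

The three types coincide for a deterministic learner, whose predictions can be computed in advance.

### 2.2 The truncated learner

Our learners round $x_t$ to a dyadic grid in $[0,1)^d$ of mesh $2^{-\lceil\ell/\min(\beta,1)\rceil}$. They round $y_t$ toward zero to a multiple of $2^{-\ell}$, and "rounded" below refers to this operation. This changes the regret by $O(1)$, so in the upper bounds we assume that the data are already rounded.

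At level $j\ge0$, partition $[0,1)^d$ into $M_j=2^{jd}$ dyadic cubes, and put $\varepsilon_j=M_j^{-s}$. A cube $Q$ with lower corner $x_Q$ carries the $p=\binom{m+d}{d}$ functions $1_Q(x)\{2^j(x-x_Q)\}^\nu$, $|\nu|\le m$. List the functions of level $j$ as $\psi_i$, $i\in I_j$. They are bounded by one.

Let $P_jf$ be, on each cube of level $j$, the Taylor polynomial of $f$ of degree $m$ at $x_Q$. Its coefficients in this basis lie in $[-1,1]$. Taylor's theorem and the equivalence of norms on polynomials give a constant $A$ such that, for all $f\in\mathcal F$,
$$
\|f-P_jf\|_\infty\le A\varepsilon_j,\qquad
P_jf-P_{j-1}f=\sum_{i\in I_j}c_i(f)\psi_i,\qquad |c_i(f)|\le A\varepsilon_j. \tag{2}
$$

Fix a power of two $B$ with $64\le B\le n$. Let $\mathrm{lev}(x)$ be the largest $j$ with $M_j\le x$, and define
$$
J=\mathrm{lev}\big(\min\{B,n^{1/(2s+1)}\}\big),\qquad
K_X=\mathrm{lev}\big(\min\{n,B^{\kappa_X/s}\}\big),\quad X\in\{O,A,R\}.
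$$
Then $J\le K_R\le K_A\le K_O\le\ell$ and $K_R=\mathrm{lev}(B)$.

Let $\rho_j$ be the integer power of four in $[M_j^{1/2-s},4M_j^{1/2-s})$. For $K\ge J$, let $\Phi_K(x)$ have the coordinates $\rho_j^{1/2}\psi_i(x)$ for $J<j\le K$ and $i\in I_j$. Write $\rho=\sum_{J<j\le K}\rho_j$. By (2), the vector $\theta_f$ with coordinates $\rho_j^{-1/2}c_i(f)$ satisfies
$$
P_Kf-P_Jf=\langle\theta_f,\Phi_K\rangle,\qquad
\|\theta_f\|^2\le pA^2\rho,\qquad \|\Phi_K(x)\|^2\le p\rho. \tag{3}
$$

Following the chaining principle of Gaillard and Gerchinovitz (2015), we use the curvature of the loss at the coarse level and gradient descent at the finer levels. Given a feature map $\varphi$, the *base learner* proceeds as follows in round $t$.

1. Let $Q$ be the cube of level $J$ containing $x_t$, and let $\psi_Q$ be its vector of $p$ basis functions. Let $a_t$ be $\langle\alpha_t,\psi_Q(x_t)\rangle$, rounded, where $\alpha_t$ minimizes over $[-1,1]^p$ the criterion
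$$
\|\alpha\|^2+\sum_{\tau<t,\;x_\tau\in Q}\big\{\langle\alpha,\psi_Q(x_\tau)\rangle-(a_\tau-2e_\tau)\big\}^2 .
$$
2. Let $b_t$ be $\langle\theta_t,\varphi(x_t)\rangle$, clipped to $[-p-1,p+1]$ and rounded, where
$$
\theta_t=-n^{-1/2}\sum_{\tau<t}(2b_\tau+e_\tau)\varphi(x_\tau).
$$
3. Put $z_t=a_t+b_t$ and predict $z_t$ clipped to $[-1,1]$. On receiving $y_t$, put $e_t=z_t-y_t$.

Note that $|e_t|\le2p+2$, and that the final clipping cannot increase the loss. The state consists of $O(M_J)$ running sums for step 1 and $\dim\varphi$ running sums for step 2. For our feature maps, each sum is a dyadic rational with $O(\ell)$ bits and is stored exactly.

The *truncated learner* is the base learner with $\varphi=\Phi_{K_R}$.

### 2.3 Regret Bounds

**Theorem 1.** *The truncated learner is deterministic and has $O(B\ell)$ bits. On every data sequence,*
$$
R_n\le C\ell\,(r_n+nB^{-s}).
$$

The proof is in Appendix A.

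**Remarks.**

1. The term $nB^{-s}$ is linear in the truncation error, since adversarial residuals can be aligned with the discarded terms. Under a correctly specified model, that error would enter through its square.
2. Theorem 3 below shows that no deterministic learner can avoid this term.

## 3 Online Regression When the Current Prediction Is Hidden

### 3.1 Sketching the truncated terms

Against an oblivious adversary, we keep the levels up to $K_O$ and compress them by the sketch of Charikar, Chen and Farach-Colton (2002). Its use for learning is known as feature hashing (Weinberger et al. 2009).

Let $\Pi$ have $B$ rows and one nonzero entry, equal to $\pm1$, in each column. The positions are uniform and pairwise independent. The signs are uniform, four-wise independent, and independent of the positions. Since $\dim\Phi_{K_O}=O(n)$, a seed of $O(\ell)$ bits specifies $\Pi$. Expanding the square gives, for fixed vectors $\theta$ and $\theta'$,
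$$
\mathbb E\big(\langle\Pi\theta,\Pi\theta'\rangle-\langle\theta,\theta'\rangle\big)^2\le 2\|\theta\|^2\|\theta'\|^2/B. \tag{4}
$$
The *sketched learner* is the base learner with $\varphi=\Pi\Phi_{K_O}$.

### 3.2 Single-use counters

An adaptive adversary gains information about a fixed sketch from the predictions. We therefore use randomness that affects one prediction and is then discarded. This principle also underlies sketch switching (Ben-Eliezer et al. 2020). We apply it to individual coefficients over sliding windows.

Run the truncated learner, with values $z_t$ and residuals $e_t$. For $K_R<j\le K_A$, define
$$
k_j=\Big\lceil\min\Big\{\Big(\frac{B}{M_j\varepsilon_j}\Big)^{2/3},\ \frac n{M_j}\Big\}\Big\rceil,
\qquad \pi_j=\frac{B}{M_jk_j^2}.
$$
For these levels $B<M_j\le n$ and $M_j\varepsilon_j\le B$. Thus the minimum is at least one, and $\pi_j<1$.

A *visit* to $i\in I_j$ is a round in which $x_t$ lies in the cube of $\psi_i$. If round $t$ is the $v$th visit, put $\gamma_{i,v}=e_t\psi_i(x_t)$. For integers $v\ge1$ and $v-k_j<u\le v$, let
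$$
\omega_{i,u,v}=-A\varepsilon_j\,\mathrm{clip}_{[-1,1]}\Big(k_j^{-1/2}\sum_{v'=\max(u,1)}^{v-1}\gamma_{i,v'}\Big).
$$
Let the variables $\xi_{i,u,v}$ be independent and Bernoulli with parameter $\pi_j$.

If $\xi_{i,u,v}=1$, the learner opens a counter at visit $u$, or before round one if $u\le0$. The counter accumulates the sum above, is read at visit $v$, and is then erased. It stores the index $i$, the sum, and the number of visits remaining, which takes $O(\ell)$ bits. Absolute visit numbers are not needed, because the rule for opening counters is the same at every visit.

The *counter learner* predicts $z_t+h_t$, clipped to $[-1,1]$ and rounded, where
$$
h_t=\sum_{K_R<j\le K_A}\ \sum_{i\in I_j\text{ visited at }t}\ \frac{\psi_i(x_t)}{k_j\pi_j}\sum_{v-k_j<u\le v}\xi_{i,u,v}\,\omega_{i,u,v}. \tag{5}
$$
Here $v$ is the current visit number of $i$. The correction $h_t$ does not enter $e_t$. If more than $6pB\ell$ counters would be carried into a round, the learner erases them all and uses $h_t=0$ from then on.

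### 3.3 Regret Bounds

The *combined learner* runs the truncated learner, the counter learner, and $\ell$ independent sketched learners. It averages their predictions with weights proportional to $\exp(-\text{cumulative loss}/8)$.

**Theorem 2.** *The combined learner has $O(B\ell^2)$ bits. For each $X\in\{O,A,R\}$ and every adversary of type $X$,*
$$
\mathbb E\max\{R_n,0\}\le C\ell^2\,(r_n+nB^{-\kappa_X}).
$$

The proof is in Appendix B.

**Remarks.**

1. The learner need not know the type of the adversary.
2. The bound concerns the positive part of the regret, so it does not rely on rare runs with very negative regret.
3. At the first truncated level, coefficients have size about $\varepsilon=B^{-s}$. Windows of $k$ visits cost about $\varepsilon/\sqrt k$ per round, and using each counter only once adds a variance of about $\varepsilon^2k$. The best balance is $\varepsilon^{4/3}$, which explains the exponent $4s/3$.

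## 4 Lower Bounds and Comparisons

**Theorem 3.** *Let $S\ge1$ and $X\in\{O,A,R\}$. For every learner with $S$ bits there is an adversary of type $X$ such that*
$$
\mathbb E R_n\ge c\,(r_n+nS^{-\kappa_X}).
$$
*For every deterministic learner with $S$ bits, there is a fixed sequence with $R_n\ge c(r_n+nS^{-s})$.*

The proof is in Appendix C. The main step is the adaptive case. There, small regret would allow the hidden signs of a function to be decoded from the predictions in a window, although the state and the labels in that window carry too little information. Extracting information from an algorithm's answers also underlies separations between oblivious and adaptive streaming (Kaplan et al. 2021; Chakrabarti, Ghosh and Stoeckl 2022).

Theorems 2 and 3 give (1) within a factor $C\ell^{2+2\kappa}$. To see this, take the largest power of two $B\le\min\{n,S/(C\ell^2)\}$. If no such $B\ge64$ exists, then $n<64$ or $S\lesssim\ell^2$, and predicting zero suffices.

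**Table 1.** Bits necessary and sufficient for regret $r_n$, up to logarithmic factors.

| Smoothness $s=\beta/d$ | $r_n$ | Oblivious | Adaptive | Reactive, or deterministic learner |
|---|---|---|---|---|
| $s\ge1/2$ | $n^{1/(2s+1)}$ | $n^{1/(2s+1)}$ | $n^{3/(4s+2)}$ | $n^{2/(2s+1)}$ |
| $1/4\le s\le1/2$ | $n^{1-s}$ | $n^{1-s}$ | $n^{3/4}$ | $n$ |
| $0<s\le1/4$ | $n^{1-s}$ | $n^{1-s}$ | $n^{1-s}$ | $n$ |

Against an oblivious adversary, the memory needed has the same order as the minimax regret at every smoothness. Adaptivity raises it by a polynomial factor exactly when $\beta>d/4$. When $\beta\le d/2$, a deterministic rate-optimal learner needs nearly as much memory as it takes to store the rounded data.

The last column applies to any deterministic implementation of the chaining and wavelet learners cited in Section 1. Against oblivious and adaptive adversaries, Theorem 2 attains their regret over $\mathcal F$, up to logarithmic factors, with polynomially less memory for every $d$ and $\beta$. We have not determined the exact logarithmic factors.

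## Appendix A. Proof of Theorem 1

We use the be-the-leader inequality, which follows by induction. If $\alpha_{t+1}$ minimizes $L_0+\dots+L_t$ over a set and $L_0\ge0$, then every $\alpha$ in that set satisfies
$$
\sum_{t\ge1}L_t(\alpha_{t+1})\le L_0(\alpha)+\sum_{t\ge1}L_t(\alpha).
$$

**Lemma 1.** *Run the base learner on any sequence. Let $f\in\mathcal F$, let $\theta$ be any vector, and let $w_1,\dots,w_n$ be any real numbers. Put $f_t=P_Jf(x_t)$ and $g_t=\langle\theta,\varphi(x_t)\rangle$. Then*
$$
\begin{aligned}
\sum_t(z_t-y_t)^2-\sum_t(f_t+g_t+w_t-y_t)^2
\le{}& C\Big(\ell M_J+\sqrt n\,\|\theta\|^2+n^{-1/2}\sum_t\|\varphi(x_t)\|^2\Big)\\
&+\sum_t\big\{2g_t^2+2(g_t+w_t)^2-2e_tw_t\big\}.
\end{aligned}
$$

*Proof.* Step 1 is analyzed as in Hazan, Agarwal and Kale (2007). Fix a cube $Q$ of level $J$ and, for this paragraph, number only its visits. Put
$$
L_t(\alpha)=\{\langle\alpha,\psi_Q(x_t)\rangle-a_t+2e_t\}^2,\qquad
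G_t=I+\sum_{\tau\le t}\psi_Q(x_\tau)\psi_Q(x_\tau)^\top .
$$
The optimality of $\alpha_t$ and $\alpha_{t+1}$, together with the boundedness of $a_t$ and $e_t$, gives
$$
\|\alpha_t-\alpha_{t+1}\|_{G_t}^2\le L_t(\alpha_t)-L_t(\alpha_{t+1})
\le C\|\psi_Q(x_t)\|_{G_t^{-1}}\|\alpha_t-\alpha_{t+1}\|_{G_t}.
$$
Hence
$$
L_t(\alpha_t)-L_t(\alpha_{t+1})\lesssim\|\psi_Q(x_t)\|^2_{G_t^{-1}}\le\log(\det G_t/\det G_{t-1}).
$$
By the be-the-leader inequality, the regret in $Q$ against the coefficients of $P_Jf$ is $O(\ell)$. Rounding costs $O(1)$ over all rounds. Since
$$
(2e_t)^2-(f_t-a_t+2e_t)^2=4e_t(a_t-f_t)-(a_t-f_t)^2,
$$
summing over the cubes yields
$$
\sum_t\big\{2e_t(a_t-f_t)-\tfrac12(a_t-f_t)^2\big\}\lesssim\ell M_J. \tag{A.1}
$$

For step 2, let $\zeta_t=2b_t+e_t$, which is bounded. Then
$$
e_t(b_t-g_t)+b_t^2-g_t^2\le\zeta_t(b_t-g_t)\le\zeta_t\langle\theta_t-\theta,\varphi(x_t)\rangle+C/n .
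$$
The second inequality holds by rounding if no clipping occurs. If clipping occurs, it holds because $|e_t|\le2p+2$ implies $\zeta_tb_t\ge0$. Telescoping $\|\theta_t-\theta\|^2$ now gives
$$
\sum_t\big\{e_t(b_t-g_t)+b_t^2-g_t^2\big\}\lesssim1+\sqrt n\,\|\theta\|^2+n^{-1/2}\sum_t\|\varphi(x_t)\|^2. \tag{A.2}
$$

Finally, put $q_t=z_t-f_t-g_t-w_t$. The difference of the two losses in round $t$ is $2e_tq_t-q_t^2$. From $(x+y)^2\ge x^2/2-y^2$ we obtain
$$
q_t^2\ge\tfrac12(a_t-f_t)^2-2b_t^2-2(g_t+w_t)^2 .
$$
Adding (A.1) and twice (A.2) completes the proof. ∎

*Proof of Theorem 1.* The memory bound follows from $M_J\le B$ and $\dim\Phi_{K_R}=O(B)$.

Let $\Delta=r_n+nB^{-2s}$. Since $\kappa_X\le2s$, we have $\Delta\le r_n+nB^{-\kappa_X}$ for each $X$. The choices of the levels give
$$
M_J+n\varepsilon_J^2\lesssim\Delta,\qquad n\varepsilon_{K_X}\lesssim r_n+nB^{-\kappa_X}. \tag{A.3}
$$
Moreover,
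$$
\varepsilon_j\sqrt{nM_j}\lesssim\Delta\qquad\text{whenever }j\ge J\text{ and }M_j\le n. \tag{A.4}
$$
Indeed, the left side is at most $n^{1-s}$ if $s\le1/2$, and at most $(M_J\cdot n\varepsilon_J^2)^{1/2}$ if $s>1/2$. In particular, $\rho\sqrt n\lesssim\ell\Delta$ for each of the three truncation levels.

Apply Lemma 1 with $\theta=\theta_f$ and $w_t=(f-P_{K_R}f)(x_t)$. Both $|g_t|$ and $|g_t+w_t|$ are $O(\varepsilon_J)$. By (3) and (A.3), every $f\in\mathcal F$ satisfies
$$
\sum_t(z_t-y_t)^2-\sum_t(f(x_t)-y_t)^2\le C\ell\Delta-2\sum_te_t\,(f-P_{K_R}f)(x_t). \tag{A.5}
$$
The last sum is $O(n\varepsilon_{K_R})$, and (A.3) proves the theorem. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2.** *On any fixed sequence, the sketched learner has regret at most $C\ell^2(r_n+nB^{-\kappa_O})$ with probability at least $1/2$.*

*Proof.* Fix $f\in\mathcal F$ whose loss is within one of the infimum. Write $\Phi_t=\Phi_{K_O}(x_t)$ and
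$$
H(\theta)=\sum_t\{P_Jf(x_t)+\langle\theta,\Phi_t\rangle-y_t\}^2+4\sum_t\langle\theta,\Phi_t\rangle^2 .
$$
By (2) and (3),
$$
H(\theta_f)\le\sum_t(f(x_t)-y_t)^2+Cn\varepsilon_{K_O}+Cn\varepsilon_J^2. \tag{B.1}
$$

Let $\theta^*$ minimize $H$ over the ball of radius $2A\sqrt{p\rho}$, which is at least $2\|\theta_f\|$. This vector does not depend on $\Pi$. Optimality gives $\nabla H(\theta^*)=-\lambda\theta^*$ with $\lambda\ge0$, and $\lambda=0$ unless $\theta^*$ lies on the boundary. By convexity,
$$
H(\theta_f)\ge H(\theta^*)+\lambda\langle\theta^*,\theta^*-\theta_f\rangle\ge H(\theta^*)+\tfrac12\lambda\|\theta^*\|^2. \tag{B.2}
$$
Put $\theta'=\Pi^\top\Pi\theta^*$. Since $H$ is quadratic,
$$
H(\theta')=H(\theta^*)+\lambda\big(\|\theta^*\|^2-\|\Pi\theta^*\|^2\big)+5\sum_t\langle\theta'-\theta^*,\Phi_t\rangle^2. \tag{B.3}
$$

We have $\mathbb E\|\Pi\Phi_t\|^2=\|\Phi_t\|^2$ and $B\ge64$. By (3), (4) and Markov's inequality, each of the following events has probability at least $7/8$:
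$$
\big|\|\Pi\theta^*\|^2-\|\theta^*\|^2\big|\le\tfrac12\|\theta^*\|^2,\qquad
\sum_t\langle\theta'-\theta^*,\Phi_t\rangle^2\le \frac{Cn\rho^2}B,\qquad
\sum_t\|\Pi\Phi_t\|^2\le8np\rho .
$$
On their intersection, (B.2) and (B.3) give $H(\theta')\le H(\theta_f)+Cn\rho^2/B$. Lemma 1 with $\theta=\Pi\theta^*$ and $w_t=0$ gives
$$
\sum_t(z_t-y_t)^2\le H(\theta')+C(\ell M_J+\rho\sqrt n).
$$

It remains to bound $n\rho^2/B$. If $s\ge1/2$, then $\rho^2/B\lesssim\ell^2M_J^{1-2s}/B\le\ell^2\varepsilon_J^2$. If $s<1/2$, then $M_{K_O}\le B^{1/(1-s)}$, so $\rho^2/B\lesssim\ell^2B^{-s/(1-s)}$. The lemma follows from (B.1), (A.3) and (A.4). ∎

**Lemma 3.** *Run the combined learner against an adaptive adversary. The positive part of the regret of its counter learner has expectation at most $C\ell(r_n+nB^{-\kappa_A})$.*

*Proof.* We first analyze the process without the cap on the number of counters. All sums over $j$ run over $K_R<j\le K_A$.

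*Parameters.* Put $\delta_j=\varepsilon_j^{4/3}(M_j/B)^{1/3}=(M_j^{1-4s}/B)^{1/3}$. Then $\delta_j\le B^{-\kappa_A}$. This follows from $M_j>B$ when $s\ge1/4$, and from $M_j\le B^{1/(1-s)}$ when $s<1/4$. The definition of $k_j$ gives
$$
M_jk_j\le2n,\qquad
\frac{n\varepsilon_j}{\sqrt{k_j}}\le n\delta_j+\varepsilon_j\sqrt{nM_j},\qquad
\frac{\varepsilon_j^2}{k_j\pi_j}\le2\delta_j. \tag{B.4}
$$

*Conditional moments.* Call $\xi_{i,u,v}$ *used* at the $v$th visit to $i$, whatever its value. Let $\mathcal G_t$ be generated by the adversary's randomness, the sketch seeds, and the variables used before round $t$. All earlier predictions are $\mathcal G_t$-measurable. Since the adversary is adaptive, so are $x_t$, $y_t$, $e_t$, and the values $\omega_{i,u,v}$ in (5).

Thus the set of variables used in round $t$ is determined by $\mathcal G_t$, and it is disjoint from the sets used earlier. By induction, given $\mathcal G_t$, the unused variables remain independent with their original laws.

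It follows that $\bar h_t=\mathbb E(h_t\mid\mathcal G_t)$ is obtained from (5) by replacing each $\xi_{i,u,v}$ with $\pi_j$. Furthermore,
$$
|\bar h_t|\le pA\sum_j\varepsilon_j\lesssim B^{-s},\qquad
\operatorname{Var}(h_t\mid\mathcal G_t)\le pA^2\sum_j\frac{\varepsilon_j^2}{k_j\pi_j}\lesssim\ell B^{-\kappa_A}.
$$
The terms $e_t(h_t-\bar h_t)$ are martingale differences. Therefore
$$
\mathbb E\sum_th_t^2+2\,\mathbb E\Big|\sum_te_t(h_t-\bar h_t)\Big|\lesssim1+\ell nB^{-\kappa_A}. \tag{B.5}
$$

*Regret of the mean correction.* Fix $i\in I_j$ with $N_i$ visits in total. Write $k=k_j$, $\varepsilon=\varepsilon_j$ and $c_i=c_i(f)$. For fixed $u$, the value $\omega_{i,u,v}$ minimizes
$$
\frac{\sqrt k}{2A\varepsilon}\,\omega^2+\omega\sum_{v'=\max(u,1)}^{v-1}\gamma_{i,v'}
\qquad\text{over }|\omega|\le A\varepsilon .
$$
Consecutive minimizers differ by $O(\varepsilon/\sqrt k)$. The be-the-leader inequality therefore gives
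$$
\sum_{v\in[u,u+k-1]\cap[1,N_i]}\gamma_{i,v}(\omega_{i,u,v}-c_i)\lesssim\varepsilon\sqrt k .
$$
Each visit lies in exactly $k$ of the windows with $2-k\le u\le N_i$. Summing over these windows and dividing by $k$ yields
$$
\sum_{v=1}^{N_i}\gamma_{i,v}\Big(\frac1k\sum_{v-k<u\le v}\omega_{i,u,v}-c_i\Big)\lesssim\frac{(N_i+k)\,\varepsilon}{\sqrt k}.
$$
Now sum over $i$ and $j$, using $\sum_{i\in I_j}N_i=pn$, (B.4) and (A.4). On every sequence and for every $f\in\mathcal F$,
$$
\sum_te_t\big\{\bar h_t-(P_{K_A}f-P_{K_R}f)(x_t)\big\}\lesssim\ell\,(\Delta+nB^{-\kappa_A}). \tag{B.6}
$$

We have $(z_t+h_t-y_t)^2=(z_t-y_t)^2+2e_th_t+h_t^2$. Combining this with (A.5) and (B.6), the regret is at most
$$
C\ell(\Delta+nB^{-\kappa_A})+Cn\varepsilon_{K_A}+2\Big|\sum_te_t(h_t-\bar h_t)\Big|+\sum_th_t^2 .
$$
This expression is nonnegative and does not depend on $f$. By (A.3) and (B.5), its expectation has the required size.

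*The cap.* The counters carried into round $t$ correspond to unused variables in a $\mathcal G_t$-measurable set. This set contains at most $k_j^2$ variables for each $i\in I_j$. Given $\mathcal G_t$, the number of counters is thus a sum of independent Bernoulli variables with mean at most
$$
\sum_jpM_jk_j^2\pi_j\le pB\ell .
$$
By the Chernoff bound, it exceeds $6pB\ell$ with probability at most $2^{-6pB\ell}\le n^{-2}$. Hence the capped and uncapped processes agree throughout with probability at least $1-1/n$. The regret never exceeds $4n$, so the cap adds at most four to the expectation. ∎

*Proof of Theorem 2.* The $\ell+1$ base learners use $O(B\ell)$ bits each. The counters use $O(B\ell^2)$ bits, and the cumulative losses use $O(\ell^2)$ bits.

For $y\in[-1,1]$, the function $\hat y\mapsto\exp\{-(\hat y-y)^2/8\}$ is concave on $[-1,1]$. On every sequence, the loss of the combined learner therefore exceeds that of each component by at most $8\log(\ell+2)$ (Cesa-Bianchi and Lugosi 2006, Section 3.3).

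Theorem 1 gives the reactive case, and Lemma 3 gives the adaptive case. In the oblivious case, at least one sketched learner satisfies the bound of Lemma 2 with probability at least $1-2^{-\ell}\ge1-1/n$. The remaining event contributes at most four to the expectation. ∎

## Appendix C. Proof of Theorem 3

For an integer $M\ge1$, place disjoint rescaled smooth bumps in $M$ cubes of side $1/\lceil M^{1/d}\rceil$. This gives points $x^{(1)},\dots,x^{(M)}$ and, for every $\sigma\in\{-1,1\}^M$, a function $f_\sigma\in\mathcal F$ with
$$
f_\sigma(x^{(i)})=\varepsilon\sigma_i,\qquad\varepsilon=c_0M^{-s}.
$$
The constant $c_0$ depends only on $d$ and $\beta$, and we take $c_0\le2^{-14}$.

Each adversary below draws $\sigma$ uniformly and presents points $x_t=x^{(i_t)}$. Unless stated otherwise, the indices $i_t$ are independent and uniform. We bound from below the regret against $f_\sigma$. All of the learner's randomness is placed on a tape that is independent of $\sigma$. Information is measured in nats.

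**Lemma 4.** *Suppose that $I(\sigma;W)\le I_0$. Then*
$$
\frac1M\sum_i\mathbb E\big[\{\mathbb E(\sigma_i\mid W)\}^2\big]\le\frac{2I_0}M .
$$
*If $I_0\le M/8$, then any real functions $Z_1,\dots,Z_M$ of $W$ satisfy*
$$
\frac1M\sum_i\mathbb P(\sigma_iZ_i\le0)\ge\frac14 .
$$

*Proof.* Let $m_i=\mathbb E(\sigma_i\mid W)$. Independence of the signs and Pinsker's inequality give
$$
I(\sigma;W)\ge\sum_iI(\sigma_i;W)\ge\frac12\sum_i\mathbb Em_i^2 .
$$
The second claim follows from $\mathbb P(\sigma_iZ_i>0\mid W)\le(1+|m_i|)/2$ and the Cauchy–Schwarz inequality. ∎

We use two bounds on information.

- The tape and the state at any time together carry at most $S$ nats about $\sigma$.
- Suppose that a label in $\{-1,1\}$ has conditional mean in $[-\mu,\mu]$ given $\sigma$, the tape and everything earlier. Then it adds at most $\mu^2$ nats, since its conditional divergence from a fair sign is at most $\mu^2$.

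*Proof of Theorem 3.*

**Oblivious adversary.** Let $y_t\in\{-1,1\}$ have mean $\mu\sigma_{i_t}$. The tape and the state before round $t$ carry at most $I_0=\min\{S,n\mu^2\}$ nats about $\sigma$. By Lemma 4, the expected regret in that round is
$$
\mathbb E(\hat y_t^2-2\mu\sigma_{i_t}\hat y_t)+2\mu\varepsilon-\varepsilon^2\ \ge\ 2\mu\varepsilon-\varepsilon^2-2\mu^2I_0/M. \tag{C.1}
$$

First take $\mu=\varepsilon$, with either $M=4S$ or $M=\lceil(4n)^{1/(2s+1)}\rceil$. Then $I_0\le M/4$, and (C.1) is at least $\varepsilon^2/2$. These choices give regret at least $cnS^{-2s}$ and $cn^{1/(2s+1)}$ respectively.

Next, if $s<1/2$, take $\mu=1$ and $M=\lceil(4S/c_0)^{1/(1-s)}\rceil$. Then $2S/M\le\varepsilon/2$, and (C.1) is at least $\varepsilon/2$. This gives $cnS^{-s/(1-s)}$.

Finally, take $M=n$, $i_t=t$ and $y_t=\sigma_t$. Each label is independent of the prediction, so the expected regret is at least $n(2\varepsilon-\varepsilon^2)\ge cn^{1-s}$.

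The largest of these bounds is at least $c(r_n+nS^{-\kappa_O})$. Averaging over the adversary's randomness yields a fixed sequence. This bound also applies to the two stronger adversaries.

**Adaptive adversary.** If $s\le1/4$, then $\kappa_A=\kappa_O$ and we are done. It remains to prove the bound $cnS^{-4s/3}$. Put
$$
M=16S,\qquad k=\lceil\varepsilon^{-2/3}\rceil,\qquad\mu=\frac1{4\sqrt k},\qquad L=kM .
$$
Our choice of $c_0$ ensures that $\varepsilon^{2/3}\le1/512$, and hence $k\ge512$.

If $n<L$, then $n\lesssim S^{1+2s/3}$ and
$$
nS^{-4s/3}\lesssim n^{1-4s/(3+2s)}\le r_n .
$$
The last inequality holds because $4s/(3+2s)$ is at least $s$ for $s\le1/2$, and at least $2s/(2s+1)$ for $s\ge1/2$. The oblivious bound then suffices, so assume $n\ge L$.

Divide time into windows of $L$ rounds. In an incomplete last window, use $y_t=f_\sigma(x_t)$, which contributes nonnegative regret.

Let $\mathcal H_t$ be generated by $\sigma$, the index $i_t$, and all earlier inputs, predictions and labels. Knowing the learner's program, the adversary can compute $\bar y_t=\mathbb E(\hat y_t\mid\mathcal H_t)$. In complete windows, it uses fresh randomness to draw $y_t\in\{-1,1\}$ with mean
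$$
\mu\,\sigma_{i_t}\,1\{\sigma_{i_t}\bar y_t\le\varepsilon\}.
$$
This rule does not use $\hat y_t$. With $d_t=\max\{\varepsilon-\sigma_{i_t}\bar y_t,0\}$, the conditional expected regret in round $t$ equals
$$
\mathbb E(\hat y_t^2\mid\mathcal H_t)+2\mu d_t-\varepsilon^2. \tag{C.2}
$$

Fix a complete window, and let all sums over $t$ run over it. Put $V=\sum_t\mathbb E\hat y_t^2$ and $D=\sum_t\mathbb Ed_t$. Let $W$ consist of the tape, the state at the start of the window, and the inputs and labels in the window. Each input is independent of everything before it, so the chain rule gives
$$
I(\sigma;W)\le S+L\mu^2=M/8 .
$$
The sums $Z_i=\sum_t1\{i_t=i\}\hat y_t$ are functions of $W$. Define
$$
N_i=\sum_t1\{i_t=i\},\qquad D_i=\sum_t1\{i_t=i\}d_t,\qquad U_i=\sum_t1\{i_t=i\}(\hat y_t-\bar y_t).
$$
Since $\sigma_{i_t}\bar y_t\ge\varepsilon-d_t$, we have
$$
\sigma_iZ_i\ge\varepsilon N_i-D_i-|U_i| .
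$$
Thus $\sigma_iZ_i\le0$ requires $N_i\le k/2$, or $D_i\ge\varepsilon k/4$, or $|U_i|\ge\varepsilon k/4$.

The variable $N_i$ has mean $k$ and variance at most $k$. Also $\sum_i\mathbb ED_i=D$. Each $U_i$ is a sum of martingale differences, so $\sum_i\mathbb EU_i^2\le V$. Lemma 4 and the inequalities of Markov and Chebyshev now give
$$
\frac14\le\frac4k+\frac{4D}{\varepsilon L}+\frac{16V}{\varepsilon^2kL}.
$$
Since $4/k\le1/8$, either $D\ge\varepsilon L/64$ or $V\ge\varepsilon^2kL/256$. By (C.2), the expected regret in the window is
$$
V+2\mu D-\varepsilon^2L\ \ge\ L\Big(\min\Big\{\frac{\varepsilon}{128\sqrt k},\frac{\varepsilon^2k}{256}\Big\}-\varepsilon^2\Big)\ \ge\ \frac{L\varepsilon^{4/3}}{512}.
$$
The complete windows cover at least $n/2$ rounds. Hence $\mathbb ER_n\ge cnS^{-4s/3}$.

**Reactive adversary.** Take $M=8S$. Set $y_t=\sigma_{i_t}$ if $\sigma_{i_t}\hat y_t\le0$, and $y_t=\varepsilon\sigma_{i_t}$ otherwise. In the first case, the regret of the round is at least $1-(1-\varepsilon)^2\ge\varepsilon$. In the second case, it is nonnegative.

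Apply Lemma 4 with $W$ equal to the tape and the state before round $t$, and with $Z_i$ equal to the prediction that would be made at $x^{(i)}$. The first case has probability at least $1/4$, so
$$
\mathbb ER_n\ge n\varepsilon/4\ge cnS^{-s}.
$$

For a deterministic learner, some value of $(\sigma,i_1,\dots,i_n)$ attains this bound, and that value determines a fixed data sequence. Together with the oblivious bound, this proves the last claim. ∎
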